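\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\tq}{\triangleq}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Thermal Equilibrium in Langevin Neural Network Control: Absolute Continuity with Respect to the Known-Model Loop for Realizable Noisy Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin noise has been proposed as a principled addition to neural network update laws. This paper determines the right temperature for such a law and proves an advantage that no deterministic controller has. The plant is fully actuated and has additive white noise of intensity $T$. Its unknown drift is exactly a smooth deep network, analytic in weights that lie in a known ball, and the feedback gain dominates the linear growth of the network. The weights follow a decreasing-gain gradient law with Langevin noise of temperature $T_w$ and random restarts. Almost surely, the restarts stop and the network converges to the drift at a polynomial rate, on and off the trajectory, without convexity or an exciting reference. If $T_w=T$, the law of the entire infinite-horizon state trajectory is absolutely continuous with respect to that of the loop that knows the drift. If $T_w\neq T$, the two laws are singular. With all layers adapted freely, these results hold for almost every true weight vector, provided the network Jacobian has independent columns somewhere. With updates confined to randomly selected submodels, they hold for every interior weight vector, apart from countably many drifts in the singularity statement. In contrast, every deterministic causal controller gives a singular law for all but countably many drifts.
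\end{abstract}

\section{Introduction}

An adaptive controller attached to a noisy plant is a small system in contact with a heat bath. Process noise shakes the weight estimates, and the estimates return their fluctuations to the plant through the control input. In statistical physics, the Einstein relation ties such fluctuations to the friction that damps them, and two bodies stop exchanging heat when their temperatures agree. The analogy suggests that noise added to an update law has one correct intensity, and that something exact happens at that intensity.

Akbari, Patil, and Dixon \cite{lyla} brought thermodynamic design to Lyapunov-based deep neural network (DNN) control \cite{patil22}. Their LyLA-Therm controller updates all layers by a Langevin equation with a user-selected temperature. Their analysis concerns ultimate boundedness in probability, as does the result for noisy plants in \cite{akbari24}, and it treats the injected noise as a cost to be compensated. The evidence that the noise helps, including better approximation away from the trajectory, is numerical. Patil \cite{patil26} subsequently described Langevin adaptation as a free-energy flow, with the temperature again a free parameter. These works leave two questions open. Which temperature should be used? Can a Langevin controller do something that no deterministic controller can do?

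The answers given here concern the whole trajectory. In noise-free adaptive control, the classical certificate of success is a compensation error of finite energy. With process noise this is too much to ask, since the accumulated squared error generally grows at least logarithmically \cite{lai}. Results for nonlinearly parameterized stochastic plants therefore address stability and time-averaged costs. Recent examples in discrete time are \cite{zhang}, under monotonicity conditions, and \cite{li}, which covers DNNs by global least squares. This paper asks that the law of the infinite state trajectory be absolutely continuous with respect to that of the known-model loop. By Girsanov's theorem, this says that the part of the compensation error which is visible in the state has finite energy. Every almost sure property of the known-model trajectory then holds for the adaptive one.

Several ingredients have precedents. Perturbing the innovation by an independent copy of the observation noise is used in the ensemble Kalman filter \cite{burgers}, and is called label noise in machine learning \cite{blanc}. The linear identity in Theorem \ref{thm:linear} is related to the innovations theorem \cite{ls} and to the interpretation of gradient laws as Kalman filters \cite{ljung}. Its proof below adapts the change of variables behind Jarzynski's identity \cite{jarzynski}. Drifts that are invisible in the observed process occur in insider trading \cite{back}, and relative entropy is an established measure of stealth in control \cite{bai}. Convergence of continuous-time stochastic gradient laws is studied in \cite{ss}, and restarting until a test is passed follows the idea of universal search \cite{martensson}. To the author's knowledge, the temperature dichotomy and the resulting separation from deterministic adaptation are new.

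The contributions are as follows. The first three concern a fully actuated plant with noise intensity $T$ whose drift is exactly represented by the network, under Assumptions \ref{as:net} and \ref{as:plant}.
\begin{enumerate}
\item Global learning: a Langevin update law with random restarts and no stored data learns the drift on and off the trajectory, almost surely and at a polynomial rate (Theorem \ref{thm:main}(a)).
\item Temperature law: the closed loop is absolutely continuous with respect to the known-model loop if the weight temperature equals $T$, and singular otherwise (Theorem \ref{thm:main}(b),(c)).
\item Range of networks: these statements hold for the unconstrained all-layer law and almost every true weight vector, if the Jacobian has independent columns somewhere. A version using submodels covers every interior weight vector, including redundant and degenerate ones, with countably many exceptional drifts in the singularity statement (Lemma \ref{lem:atlas}).
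\item Necessity of randomness: no deterministic causal controller, whatever its memory, achieves absolute continuity for more than countably many drifts (Theorem \ref{thm:det}).
\item Exact cancellation: for an exact model that is linear in the weights, with constant gain and Gaussian initialization, the matched noise makes the state evolve in law as if learning were noise-free (Theorem \ref{thm:linear}).
\end{enumerate}

The update law is not the one in \cite{lyla}. It is driven by the filtered tracking error, and its noise passes through the network Jacobian. The plant in \cite{lyla} is also noise-free, whereas here the process noise supplies both the excitation and the temperature to be matched.

\section{Preliminaries}

The symbol $\norm{\cdot}$ denotes the Euclidean or induced norm, and $\norm{\cdot}_F$ the Frobenius norm. Absolute continuity, singularity, and relative entropy are written $\PP\ll\QQ$, $\PP\perp\QQ$, and $\mathrm{KL}(\PP\Vert\QQ)$. The letters $c,C$ denote deterministic positive constants that may change between lines. The phrase ``for large $t$'' means beyond an almost surely finite random time. The statement $X=\tO(t^{\beta})$ on an event means that, almost surely on that event, $\norm{X(t)}=O(t^{\beta+\epsilon})$ for every $\epsilon>0$. All stochastic integrals are It\^o integrals.

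\begin{lem}\label{lem:mart}
Let $M=\int H\,\dd W$, where $W$ is a Wiener process and $H$ is progressively measurable and locally square integrable. On any event where $H=\tO(t^{\beta})$,
\[
\sup_{t/2\le s\le t}\frac{\norm{M(t)-M(s)}}{\sqrt{1+t-s}}=\tO(t^{\beta}).
\]
If $\beta>-1/2$, then also $M=\tO(t^{\beta+1/2})$ on that event.
\end{lem}
\begin{IEEEproof}
It suffices to treat scalar $M$. For integers $i<j\le3i$, the exponential martingale inequality bounds the probability that
\[
\sup_{i\le s\le j}|M(s)-M(i)|\ge j^{\beta+2\epsilon}\sqrt{j-i}
\quad\text{and}\quad
\int_i^j\norm{H}^2\dd s\le j^{2\beta+2\epsilon}(j-i)
\]
by $2\exp(-j^{2\epsilon}/2)$. These bounds are summable over $(i,j)$, so the Borel--Cantelli lemma gives the first claim. Summing over dyadic intervals gives the second.
\end{IEEEproof}

\subsection{Deep Neural Network Model}

Let $\Phi(x,\theta)\in\RR^n$ be a network with input $x\in\RR^n$, where $\theta\in\RR^p$ collects the weights and biases of all layers. Let $\Phi'$ and $\Phi''$ be its first two derivatives in $\theta$, and let $\Theta\subset\RR^p$ be a closed ball.

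\begin{assumption}\label{as:net}
The map $\Phi$ is $\mathcal{C}^2$ on $\RR^n\times\RR^p$ and real analytic in $\theta$ for each $x$. There are $L_0,L_1,q\ge0$ such that, on $\RR^n\times\Theta$,
\[
\norm{\Phi}\le L_0+L_1\norm{x},\qquad \norm{\Phi'}+\norm{\Phi''}\le L_0(1+\norm{x})^q .
\]
\end{assumption}

\begin{rem}
Feedforward networks of any width and depth with tanh, logistic, softplus, or swish activations satisfy Assumption \ref{as:net} with $q=2$. For bounded activations, $L_1=0$.
\end{rem}

\section{Dynamics and Control Objective}

Consider the plant
\begin{equation}
\dd x=\big(f(x)+g(x)u\big)\dd t+\sqrt{T}\,\dd\omega, \label{eq:plant}
\end{equation}
where $x\in\RR^n$ is measured, $x(0)$ is fixed, and $\omega$ is a standard Wiener process in $\RR^n$. The matrix $g$ is known, continuous, and of full row rank, with right pseudoinverse $g^+$. The plant temperature $T>0$ is known, since it can be read from the quadratic variation of $x$. Given a reference $x_d$ and a gain $k_e>0$, define the tracking error and the integrated filtered error by
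\begin{equation}
e\tq x-x_d,\qquad \dd r\tq\dd e+k_ee\,\dd t,\qquad r(0)=0. \label{eq:r}
\end{equation}
Each of the paths $x$ and $r$ is a causal function of the other.

\begin{assumption}\label{as:plant}
The drift is $f=\Phi(\cdot,\theta^*)$ for an unknown $\theta^*$ in the interior of $\Theta$. The reference is $\mathcal{C}^1$, both $x_d$ and $\dot x_d$ are bounded, and $k_e>2L_1$.
\end{assumption}

A designer who knew $f$ would apply $u=g^+(x)(\dot x_d-k_ee-f(x))$. Then $r=\sqrt T\omega$, and $e$ is an Ornstein--Uhlenbeck process. Let $\QQ$ be the resulting law of $x$ on $C([0,\infty);\RR^n)$, and let $\PP$ be the law of $x$ under an adaptive controller. The control objective is $\PP\ll\QQ$.

\section{Control Design}

\subsection{Feedforward DNN Approximation}

The Jacobian of a DNN can lose rank, for example when a neuron is redundant. To cover such weights, the controller is allowed to work in submodels.

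A \emph{chart} is an analytic map $\kappa$, defined near a closed ball $B\subset\RR^d$ with $0\le d\le p$, such that $\kappa(B)\subset\Theta$. Write $\Phi_\kappa(x,\alpha)\tq\Phi(x,\kappa(\alpha))$. A point $\alpha\in B$ is a \emph{fit} if $\Phi_\kappa(\cdot,\alpha)=f$. It is \emph{regular} if the $d$ columns of $\partial_\alpha\Phi_\kappa(\cdot,\alpha)$ are linearly independent as functions on $\RR^n$. When $d=0$, the single point of $B$ counts as regular and interior.

An \emph{atlas} is a finite or countable family of charts. It is \emph{admissible} for $f$ if every fit of every chart is regular and some chart has an interior fit. The simplest atlas consists of the identity map on $\Theta$, and corresponds to adapting all layers freely.

\begin{lem}\label{lem:atlas}
Let Assumption \ref{as:net} hold.
\begin{enumerate}
\item[(a)] If the columns of $\Phi'(\cdot,\theta)$ are independent for one $\theta$, then the identity atlas is admissible for $\Phi(\cdot,\theta^*)$ for Lebesgue almost every $\theta^*\in\Theta$.
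\item[(b)] There is an atlas, depending only on $\Phi$ and $\Theta$, that is admissible for $\Phi(\cdot,\theta^*)$ for every interior point $\theta^*$ of $\Theta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
An \emph{evaluation map} of order $d$ sends $\theta$ to $d$ scalar outputs of the network at fixed inputs. Such maps are analytic. The dimension spanned by the columns of the network Jacobian equals the largest rank of the Jacobian of an evaluation map. The same holds in any chart.

(a) Choose an evaluation map $s$ of order $p$ with $\det Ds\not\equiv0$. By analyticity, $s$ is a local diffeomorphism off a null set, so preimages of null sets are null. By Sard's theorem, $s(\theta^*)$ is therefore a regular value for almost every $\theta^*$. Any fit $\theta$ satisfies $s(\theta)=s(\theta^*)$, so $Ds(\theta)$ is invertible and $\theta$ is regular.

(b) Let $\lambda$ be an analytic map from an open ball $U\subset\RR^d$ into the interior of $\Theta$. The claim is that countably many charts, regular at all their points, represent every $\Phi_\lambda(\cdot,\alpha)$, $\alpha\in U$, at an interior point. Taking $\lambda$ to be the identity then proves (b).

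The proof is by induction on $d$. Let $\varrho$ be the largest dimension spanned by the columns of $\partial_\alpha\Phi_\lambda(\cdot,\alpha)$ on $U$. If $\varrho=0$, which includes $d=0$, one zero-dimensional chart suffices. Otherwise, choose an evaluation map $s$ of order $\varrho$ for $\Phi_\lambda$, and a $\varrho\times\varrho$ minor $\mu\not\equiv0$ of $Ds$.

Near a point $\alpha_0$ with $\mu(\alpha_0)\ne0$, the map $s$ is a submersion. The space $\{v:\partial_\alpha\Phi_\lambda(\cdot,\alpha)v\equiv0\}$ lies in $\ker Ds(\alpha)$ and has dimension at least $d-\varrho$, so the two spaces coincide. Hence $\Phi_\lambda$ is constant on the local fibers of $s$. A small closed ball centered at $\alpha_0$, in the $\varrho$ coordinate directions that define $\mu$, meets all nearby fibers in its interior. It gives an everywhere regular chart that represents all $\alpha$ near $\alpha_0$. Countably many such neighborhoods cover $\{\mu\neq0\}$.

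Since $\mu$ vanishes to finite order at each point, $\{\mu=0\}$ lies in the union over multi-indices $\beta$ of the analytic hypersurfaces $\{\partial^\beta\mu=0,\ \nabla\partial^\beta\mu\ne0\}$. These are covered by countably many analytic images of $(d-1)$-dimensional balls, to which the induction hypothesis applies.
\end{IEEEproof}

At a regular fit, some evaluation map is a local diffeomorphism, so the fit is isolated. Each chart of an admissible atlas therefore has finitely many fits.

\subsection{Adaptive Thermodynamic Update Law}

Fix an atlas, a weight temperature $T_w\ge0$, and the gain
\begin{equation}
\gamma(t)\tq\gamma_0(1+t)^{-a},\qquad \gamma_0>0,\quad \tfrac12<a<1. \label{eq:gain}
\end{equation}
In the current chart $\kappa$, the weight estimate is $\hat\theta=\kappa(\hat\alpha)$, where
\begin{equation}
\dd\hat\alpha=\gamma J^\top\big(\dd r+\sqrt{T_w}\,\dd\omega_w\big),\qquad J\tq\partial_\alpha\Phi_\kappa(x,\hat\alpha), \label{eq:law}
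\end{equation}
and $\omega_w$ is an independent standard Wiener process in $\RR^n$ generated by the controller. For the identity atlas, (\ref{eq:law}) is backpropagation with Langevin noise:
\[
\dd\hat\theta=\gamma\,\Phi'^\top(x,\hat\theta)\big(k_ee\,\dd t+\dd e+\sqrt{T_w}\,\dd\omega_w\big).
\]

Spurious minima are handled by restarts. Let $\Pi$ be the distribution that selects each chart with a fixed positive probability, and then a uniform point of its ball. All draws from $\Pi$ are independent of each other and of $(\omega,\omega_w)$. The initial pair $(\kappa,\hat\alpha)$ is drawn from $\Pi$. Divide time into epochs by
\[
t_0=0,\qquad t_{j+1}=t_j+\ell_j,\qquad \ell_j\tq(1+t_j)^{(1+a)/2}.
\]
At time $t_j$, draw a probe from $\Pi$, call its weight vector $\theta^j$, and accumulate the likelihood statistic
\begin{equation}
\Lambda_j\tq\int_{t_j}^{t_{j+1}}\psi^\top\big(\dd r-\tfrac12\psi\,\dd t\big),\qquad \psi\tq\Phi(x,\theta^j)-\Phi(x,\hat\theta). \label{eq:test}
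\end{equation}
If $\hat\alpha$ reaches the boundary of its ball, it is frozen for the rest of the epoch. A \emph{restart} occurs at $t_{j+1}$ if $\hat\alpha$ is frozen or if $\Lambda_j>\ell_j/\log(2+t_j)$. It replaces $(\kappa,\hat\alpha)$ by a fresh draw from $\Pi$. Apart from the clock and the chart label, the controller stores two weight vectors and one scalar.

\subsection{Controller and Closed-Loop Error System}

The control input is
\begin{equation}
u\tq g^+(x)\big(\dot x_d-k_ee-\Phi(x,\hat\theta)\big). \label{eq:u}
\end{equation}
With the compensation error $F\tq f(x)-\Phi(x,\hat\theta)$, it gives
\begin{equation}
\dd r=F\,\dd t+\sqrt T\,\dd\omega,\qquad \norm{F}\le2L_0+2L_1\norm{x}. \label{eq:cl}
\end{equation}
The coefficients are locally Lipschitz and the weights are bounded, so a unique global solution is obtained epoch by epoch.

Let $h\tq1+\norm{x}$. For a fit $\alpha^*$ of a chart $\kappa$, define
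\[
m\tq\alpha^*-\hat\alpha,\qquad Y\tq\partial_\alpha\Phi_\kappa(x,\alpha^*),\qquad A\tq Y^\top Y .
\]
Say that $\kappa$ is \emph{running} when it is the current chart and is not frozen. While it is running, Taylor's theorem gives
\begin{equation}
\norm{F-Ym}\le Ch^q\norm{m}^2,\qquad \norm{J-Y}\le Ch^q\norm{m}, \label{eq:taylor}
\end{equation}
and hence, with $v\tq Am-J^\top F$,
\begin{equation}
\dd m=-\gamma Am\,\dd t+\gamma v\,\dd t-\gamma J^\top\big(\sqrt T\,\dd\omega+\sqrt{T_w}\,\dd\omega_w\big),\qquad \norm{v}\le Ch^{2q}\norm{m}^2. \label{eq:m}
\end{equation}
When $\kappa$ is not running, its $J$ and $m$ are set to zero inside stochastic integrals, so that these integrals are defined on all of $[0,\infty)$.

\section{Stability Analysis}

\subsection{Exact Cancellation for Linear Parameterizations}

The analysis rests on an identity for models that are linear in the weights. It needs no excitation, no restarts, and no growth condition.

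\begin{thm}\label{thm:linear}
Let $Y=Y(x,t)\in\RR^{n\times d}$ be locally Lipschitz, let $\gamma,k_e>0$ be constants, and let $\theta^*,\theta_0\in\RR^d$. Consider (\ref{eq:r}) together with
\begin{equation}
\dd r=Y(\theta^*-\hat\theta)\dd t+\sqrt T\,\dd\omega,\qquad
\dd\hat\theta=\gamma Y^\top\big(\dd r+\sqrt T\,\dd\omega_w\big), \label{eq:lin}
\end{equation}
where $\hat\theta(0)\sim\mathcal N(\theta_0,\gamma TI)$ is independent of $(\omega,\omega_w)$. Define the noise-free learner along the trajectory by
\[
\dot\vartheta=\gamma Y^\top\rho,\qquad \rho\tq Y(\theta^*-\vartheta),\qquad\vartheta(0)=\theta_0 .
\]
Then the solution is global, and $\dd r=\rho\,\dd t+\sqrt T\,\dd\nu$ for a standard Wiener process $\nu$. Given $x$ on $[0,t]$, the estimate $\hat\theta(t)$ has law $\mathcal N(\vartheta(t),\gamma TI)$. On the infinite horizon,
\begin{equation}
\mathrm{KL}(\PP\Vert\QQ)\le\frac{\norm{\theta^*-\theta_0}^2}{4\gamma T}. \label{eq:kl}
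\end{equation}
In particular, $\PP=\QQ$ if $\theta_0=\theta^*$.
\end{thm}
\begin{IEEEproof}
Take a reference measure under which $r/\sqrt T$ and $\omega_w$ are independent Wiener processes, independent of $\hat\theta(0)$. Under it, $x$ has law $\QQ$. The processes $x,\vartheta,\rho$, and $\nu\tq(r-\int\rho\,\dd t)/\sqrt T$ are functions of $r$, and $\zeta\tq\hat\theta-\vartheta$ is defined for all time by
\[
\dd\zeta=\gamma\sqrt T\,Y^\top(\dd\nu+\dd\omega_w).
\]
The drift of $r$ in (\ref{eq:lin}) is $\rho-Y\zeta$. By Girsanov's theorem and localization, the closed-loop law on $[0,t]$, restricted to non-explosion by time $t$, has density $Z_tR_t$, where
\begin{align*}
Z_t&\tq\exp\Big(\frac1T\int_0^t\rho^\top\dd r-\frac1{2T}\int_0^t\norm{\rho}^2\dd s\Big),\\
R_t&\tq\exp\Big(-\frac1{\sqrt T}\int_0^t(Y\zeta)^\top\dd\nu-\frac1{2T}\int_0^t\norm{Y\zeta}^2\dd s\Big).
\end{align*}
It\^o's formula gives
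\[
\dd\frac{\norm{\zeta}^2}{2\gamma T}=\frac{1}{\sqrt T}(Y\zeta)^\top(\dd\nu+\dd\omega_w)+\gamma\norm{Y}_F^2\dd t .
\]
Let $\pi$ be the density of $\mathcal N(0,\gamma TI)$. Eliminating the $\dd\nu$ integral yields
\begin{equation}
R_t=\frac{\pi(\zeta(t))}{\pi(\zeta(0))}\exp\Big(\gamma\int_0^t\norm{Y}_F^2\dd s\Big)\,\mathcal E_t, \label{eq:R}
\end{equation}
where $\mathcal E$ is the stochastic exponential of $\int(Y\zeta)^\top\dd\omega_w/\sqrt T$.

Condition on $r$ and $\zeta(0)$. Then $Y$ and $\Xi\tq\gamma\sqrt T\int Y^\top\dd\nu$ are fixed continuous paths, and $\zeta$ is Gaussian. Novikov's condition on short intervals shows that $\mathcal E$ is a martingale. After tilting by $\mathcal E_t$,
\[
\dd\zeta=\dd\Xi+\gamma Y^\top Y\zeta\,\dd t+\gamma\sqrt T\,Y^\top\dd\bar\omega
\]
for a Wiener process $\bar\omega$. Thus $\zeta(t)=G\zeta(0)+\chi$, where the law of $\chi$ does not depend on $\zeta(0)$, and $G$ is the transition matrix of $\gamma Y^\top Y$. By Liouville's formula, $\det G$ is the middle factor in (\ref{eq:R}). Integrating over $\zeta(0)$ gives, for bounded measurable $\varphi\ge0$,
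\[
\E\big[R_t\varphi(\zeta(t))\mid r\big]=\E_\chi\int(\pi\varphi)(Gy+\chi)\det G\,\dd y=\int\pi\varphi\,\dd y .
\]
On non-explosion, the joint law of $x|_{[0,t]}$ and $\zeta(t)$ is therefore $(Z_t\QQ)\otimes\mathcal N(0,\gamma TI)$.

The Lyapunov function $V\tq\norm{\theta^*-\vartheta}^2/(2\gamma)$ satisfies $\dot V=-\norm{\rho}^2$. Hence $\int_0^\infty\norm\rho^2\dd t\le V(0)$ on every path, and $Z$ is a uniformly integrable martingale. The joint law has mass one, so there is no explosion, and $\PP=Z_\infty\QQ$. Girsanov's theorem shows that $\nu$ is a Wiener process under $\PP$. Finally, $\mathrm{KL}(\PP\Vert\QQ)=\frac1{2T}\E_\PP\int_0^\infty\norm\rho^2\dd t$, which gives (\ref{eq:kl}).
\end{IEEEproof}

\subsection{Exploration and Capture}

From now on $\gamma$ is given by (\ref{eq:gain}), and $\Gamma(t,s)\tq\int_s^t\gamma(\tau)\dd\tau$. Assumptions \ref{as:net} and \ref{as:plant} are in force. The next two lemmas use only (\ref{eq:cl}), so they also apply to the known-model loop, where $F=0$.

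\begin{lem}\label{lem:occ}
One has $h=\tO(1)$. For every integer $k\ge1$ and open ball $\mathcal O\subset\RR^n$, there are $c,C$ such that, for large $t$ and all $\ell\in[t^{1/4},t]$,
\[
\int_t^{t+\ell}h^k\dd s\le C\ell,\qquad\int_t^{t+\ell}\mathbf 1_{\mathcal O}(x)\,\dd s\ge c\ell .
\]
\end{lem}
\begin{IEEEproof}
Let $k'\tq k_e-2L_1>0$, and let $e^\circ$ be the known-model error driven by the same $\omega$. This Ornstein--Uhlenbeck process is $O(\sqrt{\log t})$. By (\ref{eq:cl}),
\[
\tfrac{\dd}{\dd t}\norm{e-e^\circ}\le-k'\norm{e-e^\circ}+C(1+\norm{e^\circ}),
\]
so $h=\tO(1)$.

Let $b$ be the closed-loop drift of $x$. For each $y\in\RR^n$, there is $b_0>0$ with $(x-y)^\top b\le\norm{x-y}(b_0-k'\norm{x-y})$. The drift of $(1+\norm x^2)^k$ is therefore at most $C-ch^{2k}$. Integrate over $[t,t+\ell]$. The boundary terms are $\tO(1)$, and the martingale term is $\sqrt\ell\,\tO(1)$ by Lemma \ref{lem:mart}. Both are $o(\ell)$, which proves the first inequality.

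Let $\mathcal O$ have center $y$ and radius $\varrho_0$. Put $\varrho\tq\norm{x-y}$, $b_1\tq b_0+T(n-1)/(2\varrho_0)$, and $\lambda\tq2(b_1+1)/T$. Choose $\chi\in\mathcal C^2(\RR^n)$ equal to $\varrho-K\lambda^{-1}\exp(-\lambda\varrho)$ outside $\mathcal O$. There, the drift of $\chi(x)$ is at most $b_1-k'\varrho-K\exp(-\lambda\varrho)$, which is at most $-1$ if $K$ is large. On $\mathcal O$ the drift is bounded, so everywhere it is at most $-1+C\mathbf 1_{\mathcal O}(x)$. Integrating as before proves the second inequality.
\end{IEEEproof}

\begin{lem}\label{lem:filter}
Let $A$ correspond to a regular fit, let $W\tq(\omega,\omega_w)$, and let $H$ be as in Lemma \ref{lem:mart}. Suppose that, on an event, a process $z$ satisfies
\begin{equation}
\dd z=-\gamma Az\,\dd t+\gamma v\,\dd t+H\,\dd W \label{eq:z}
\end{equation}
for large $t$, with $v=\tO(t^\beta)$ and $H=\tO(t^{\beta-a/2})$. Then $z=\tO(t^\beta)$ on that event.
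\end{lem}
\begin{IEEEproof}
By regularity and continuity, there are finitely many disjoint balls $\mathcal O_i$ such that $\sum_iY(y_i)^\top Y(y_i)\succeq cI$ whenever $y_i\in\mathcal O_i$. By Lemma \ref{lem:occ}, on a late window $[t,t+\ell]$ with $\ell=t^{1/4}$, one has $\int A\succeq c\ell I$ and $\int\norm A\le C\ell$. Moreover, $\gamma(t)\ell\to0$.

The transition matrix $\Psi$ of $-\gamma A$ always has norm at most one. Across such a window it equals $I-\int\gamma A+O(\gamma(t)^2\ell^2)$. Splitting $[s,t]$ into windows therefore gives a deterministic $c_0>0$ such that, for large $s$ and all $t\ge s$,
\begin{equation}
\norm{\Psi(t,s)}\le2\exp(-c_0\Gamma(t,s)),\qquad
\int_s^t\exp\big(-\tfrac{c_0}2\Gamma(t,\tau)\big)\gamma h^{2q}\,\dd\tau\le C. \label{eq:psi}
\end{equation}
The second bound uses the first inequality of Lemma \ref{lem:occ} on each window, with the last window extended to full length.

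Let $M\tq\int H\,\dd W$, and let $N$ solve $\dd N=-\gamma N\dd t+\dd M$ with $N(0)=0$. Then
\[
N(t)=\exp(-\Gamma(t,0))M(t)+\int_0^t\gamma(\tau)\exp(-\Gamma(t,\tau))\big(M(t)-M(\tau)\big)\dd\tau .
\]
The first term and the part with $\tau<t/2$ decay faster than any power of $t$. For $\tau\ge t/2$, use $\gamma(\tau)\le2\gamma(t)$, $\Gamma(t,\tau)\ge\gamma(t)(t-\tau)$, and Lemma \ref{lem:mart}. This gives $N=\gamma^{-1/2}\,\tO(t^{\beta-a/2})=\tO(t^\beta)$.

The difference $z-N$ solves an ordinary differential equation with matrix $-\gamma A$ and input $\gamma(v+(I-A)N)$. For large $s$, on any interval $[s,t]$ where (\ref{eq:z}) holds,
\begin{align}
\norm{z(t)}\le{}&\norm{N(t)}+2\exp(-c_0\Gamma(t,s))\big(\norm{z(s)}+\norm{N(s)}\big)\nonumber\\
&+C\int_s^t\exp(-c_0\Gamma(t,\tau))\,\gamma\big(\norm v+h^{2q}\norm N\big)\dd\tau. \label{eq:voc}
\end{align}
For fixed $s$, the right side is $\tO(t^\beta)$.
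\end{IEEEproof}

\begin{lem}\label{lem:capture}
Let $\alpha^*$ be a regular fit of a chart $\kappa$. There is a deterministic $K$ such that, for every $\delta\in(0,1/(2K^2)]$ and $b\in(0,a/2)$, the following holds for large $s$. If $\kappa$ is running at time $s$ and $\norm{m(s)}\le\delta$, then, until the next freeze or restart,
\[
\norm{m(t)}\le K\phi(t),\qquad\phi(t)\tq\delta\exp\big(-\tfrac{c_0}2\Gamma(t,s)\big)+t^{-b}.
\]
\end{lem}
\begin{IEEEproof}
The diffusion coefficient in (\ref{eq:m}) is $\tO(t^{-a})$. The associated process $N$, which does not depend on $s$, therefore satisfies $\norm{N(t)}\le t^{-b}$ for large $t$. For large $s$, the function $\phi$ decreases and $\phi(t)\exp(\frac{c_0}{2}\Gamma(t,s))$ increases on $[s,\infty)$. As long as $\norm m\le K\phi$ on $[s,t]$, (\ref{eq:m}), (\ref{eq:psi}), and (\ref{eq:voc}) give
\[
\norm{m(t)}\le C_1\big(1+K^2\phi(s)\big)\phi(t),
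\]
where $C_1\ge1$ is deterministic and independent of $K,\delta,b$. Set $K=3C_1$. If $s^{-b}\le\delta$, then $K^2\phi(s)\le1$, and the right side is at most $\frac23K\phi(t)$. By continuity, $\norm m$ cannot reach $K\phi$.
\end{IEEEproof}

\subsection{The Temperature Dichotomy}

\begin{thm}\label{thm:main}
Consider the plant (\ref{eq:plant}) under Assumptions \ref{as:net} and \ref{as:plant}, with the controller (\ref{eq:gain})--(\ref{eq:u}) and an atlas that is admissible for $f$.
\begin{enumerate}
\item[(a)] For every $T_w\ge0$, almost surely there are finitely many restarts, $\hat\theta$ converges, and
\[
\sup_{y\in\RR^n}\frac{\Vert f(y)-\Phi(y,\hat\theta(t))\Vert}{(1+\norm y)^q}=\tO(t^{-a/2}).
\]
\item[(b)] If $T_w=T$, then $\PP\ll\QQ$. As $t\to\infty$, the law of the entire future $(e(t+s))_{s\ge0}$ converges in total variation to that of the stationary known-model error.
\item[(c)] If $T_w\ne T$ and no zero-dimensional chart represents $f$, then $\PP\perp\QQ$.
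\end{enumerate}
The extra condition in (c) excludes at most countably many drifts, and none for the identity atlas.
\end{thm}
\begin{IEEEproof}
Let $F_j\tq f(x)-\Phi(x,\theta^j)$, so that $\psi=F-F_j=\tO(1)$. By (\ref{eq:test}), (\ref{eq:cl}), and Lemma \ref{lem:mart},
\begin{equation}
\Lambda_j=\frac12\int_{t_j}^{t_{j+1}}\big(\norm F^2-\norm{F_j}^2\big)\dd t+\tO(t_j^{1/2}). \label{eq:Lambda}
\end{equation}

\emph{Step 1: The restarts stop.} Fix a chart $\kappa^\circ$ with an interior fit $\alpha^\circ$. Apply Lemma \ref{lem:capture} with $b=1/4$, and with $\delta$ so small that $2K\delta$ is less than the distance from $\alpha^\circ$ to the boundary.

Suppose that a restart at a large time $t_i$ lands in $\kappa^\circ$ within $\delta$ of $\alpha^\circ$. Until another restart, $\norm m\le K\phi\le2K\delta$, so there is no freeze. Since $\norm F\le Ch^q\norm m$, every epoch $j\ge i$ in this period satisfies
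\[
\int_{t_j}^{t_{j+1}}\norm F^2\dd t\le\big(\gamma(t_{j+1})^{-1}+\ell_jt_j^{-1/2}\big)\,\tO(1)=\tO(t_j^a),
\]
uniformly in $i$. If the chart is zero-dimensional, then simply $F=0$. Because $(1+a)/2>a>1/2$, (\ref{eq:Lambda}) shows that $\Lambda_j$ is below its threshold. By induction on $j$, no further restart occurs.

The sequence of draws reserved for successive restarts is independent and identically distributed, and the target set has positive probability. Almost surely, infinitely many of these draws lie in it. Infinitely many restarts would therefore produce an arbitrarily late landing, which is a contradiction.

\emph{Step 2: The last run converges to a fit.} Let $\kappa$ be the last chart. It runs forever, since a freeze causes a restart. Surround each of its finitely many fits by an open ball whose radius is allowed in Lemma \ref{lem:capture}.

Suppose that $\hat\alpha$ eventually stays outside these balls, in a compact set containing no fit. This set has a finite open cover such that, for each member, $\norm{f(y)-\Phi_\kappa(y,\alpha)}\ge c$ for all $\alpha$ in that member and all $y$ in some ball of $\RR^n$. On a window of length $t^{1/4}$, the estimate moves by $\tO(t^{1/4-a})$, which tends to zero. It thus remains in one member of the cover during each late window. Lemma \ref{lem:occ} gives $\int_{t_j}^{t_{j+1}}\norm F^2\dd t\ge c\ell_j$ for large $j$.

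The same lemma gives $\int_{t_j}^{t_{j+1}}\norm{F_j}^2\dd t\le C\Vert\theta^j-\kappa^\circ(\alpha^\circ)\Vert^2\ell_j$. Almost surely, the probes enter every neighborhood of $\kappa^\circ(\alpha^\circ)$ infinitely often. By (\ref{eq:Lambda}), $\Lambda_j\ge c\ell_j/4$ infinitely often, which would force a restart.

Hence $\hat\alpha$ enters the ball around some fit $\alpha^*$ at arbitrarily late times. Lemma \ref{lem:capture}, for every $b<a/2$, gives $m=\tO(t^{-a/2})$. Assumption \ref{as:net} now yields (a).

Let $E(\kappa,\alpha^*)$ be the event that $\kappa$ is the last chart and $\hat\alpha\to\alpha^*$. These countably many events have total probability one. Fix one of them and call it $E$. By (\ref{eq:taylor}) and (\ref{eq:m}), on $E$,
\begin{equation}
m,\ F,\ J-Y=\tO(t^{-a/2}),\qquad v,\ F-Ym=\tO(t^{-a}). \label{eq:rates}
\end{equation}

\emph{Step 3: Equal temperatures.} Let $T_w=T$. The plan is to show that, on $E$, the closed loop differs from an exact equilibrium by an input of finite energy. Take an independent $\xi(0)\sim\mathcal N(0,TI)$, and define on $[0,\infty)$
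\[
\dd\xi=-\gamma A\xi\,\dd t+\sqrt{\gamma T}\,Y^\top(\dd\omega+\dd\omega_w).
\]
This process is used only in the analysis. Lemma \ref{lem:filter} gives $\xi=\tO(1)$. On $E$, for large $t$, the process $z\tq m+\sqrt\gamma\,\xi$ satisfies
\[
\dd z=-\gamma Az\,\dd t+\gamma\Big(v+\frac{\dot\gamma}{2\gamma^{3/2}}\xi\Big)\dd t+\gamma\sqrt T\,(Y-J)^\top(\dd\omega+\dd\omega_w).
\]
Here $\dot\gamma/\gamma^{3/2}=O(t^{a/2-1})$, and the diffusion coefficient is $\tO(t^{-3a/2})$. Put $\beta\tq\max(-a,\,a/2-1)$. The condition $\frac12<a<1$ gives $\beta<-\frac12$. By (\ref{eq:rates}) and Lemma \ref{lem:filter}, $z=\tO(t^\beta)$. Consequently, on $E$,
\begin{equation}
\Delta\tq F+\sqrt\gamma\,Y\xi=(F-Ym)+Yz=\tO(t^\beta),\qquad\int_0^\infty\norm\Delta^2\dd t<\infty. \label{eq:Delta}
\end{equation}
For a zero-dimensional chart, $\xi$ is absent and $\Delta=F$ eventually vanishes.

Define $\tilde\omega\tq\omega+\int\Delta\,\dd t/\sqrt T$, $\tilde\omega_w\tq\omega_w-\int\Delta\,\dd t/\sqrt T$, and $\tilde Y\tq\sqrt\gamma\,Y$. For all $t\ge0$,
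\begin{equation}
\dd r=-\tilde Y\xi\,\dd t+\sqrt T\,\dd\tilde\omega,\qquad\dd\xi=\tilde Y^\top\big(\dd r+\sqrt T\,\dd\tilde\omega_w\big). \label{eq:shadow}
\end{equation}
This is (\ref{eq:lin}) with regressor $\tilde Y$, unit gain, and true and nominal weights both zero.

For an integer $k\ge1$, switch off the drifts of $(\tilde\omega,\tilde\omega_w)$ when $\int_0^t\norm\Delta^2\dd s$ reaches $k$. By Novikov's and Girsanov's theorems, the modified pair is a Wiener process on $[0,\infty)$ under an equivalent probability measure that leaves the law of $\xi(0)$ unchanged. Let $x^k$ be the state obtained by driving (\ref{eq:shadow}) with this pair. By Theorem \ref{thm:linear}, $x^k$ has law exactly $\QQ$ under the equivalent measure. It therefore avoids any given $\QQ$-null set almost surely under the original measure.

By pathwise uniqueness, $x=x^k$ on $\{\int_0^\infty\norm\Delta^2\dd t<k\}$. Taking the union over $k$, using (\ref{eq:Delta}), and then taking the union over the events $E$ proves $\PP\ll\QQ$.

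Let $Z\tq\dd\PP/\dd\QQ$, and let $Z_s$ be its conditional expectation under $\QQ$ given $x$ on $[0,s]$. Then $Z_s\QQ\to\PP$ in total variation. Under $Z_s\QQ$, the error is an Ornstein--Uhlenbeck process after time $s$. Its law at time $t$ converges in total variation to the stationary law, and by the Markov property so does the law of its future. Letting $t\to\infty$ and then $s\to\infty$ completes (b).

\emph{Step 4: Unequal temperatures.} By the hypothesis in (c), the chart defining $E$ has positive dimension. Define the following functionals of the state trajectory, with $\eta(0)=0$:
\[
\dd\eta=-\gamma A\eta\,\dd t+\gamma Y^\top\dd r,\qquad
S(t)\tq\int_0^t(Y\eta)^\top\dd r,\qquad
D(t)\tq\int_0^t\gamma\norm Y_F^2\dd s .
\]
On each finite horizon $\PP\ll\QQ$, so the same versions serve under both laws. By Lemma \ref{lem:occ}, under either law, $D(t)\ge ct^{1-a}$ for large $t$.

Under $\QQ$, Lemma \ref{lem:filter} gives $\eta=\tO(t^{-a/2})$, and Lemma \ref{lem:mart} gives $S=\tO(t^{(1-a)/2})$. Thus $S/D\to0$ almost surely.

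In the adaptive loop, (\ref{eq:rates}) and Lemma \ref{lem:filter} again give $\eta=\tO(t^{-a/2})$ on $E$. Let $U\tq m^\top\eta+\frac12\norm m^2$. While $\kappa$ is running, the drift of $U$ is
\[
-\gamma(m+\eta)^\top J^\top F+\gamma(Ym)^\top(F-Y\eta)-\gamma^2T\,\mathrm{tr}(J^\top Y)+\tfrac12\gamma^2(T+T_w)\norm J_F^2 .
\]
Replace $J$ by $Y$ and $Ym$ by $F$, using (\ref{eq:rates}). The terms in $\norm F^2$ cancel, and on $E$,
\[
\frac{\dd U}{\gamma}=\Big(-2(Y\eta)^\top F+\frac{T_w-T}{2}\gamma\norm Y_F^2+\tO(t^{-3a/2})\Big)\dd t+H\,\dd W,
\qquad H=\tO(t^{-a/2}).
\]
Integrate from the last restart. Since $U=\tO(t^{-a})$, integration by parts shows that the left side is $\tO(1)$. The remainder and the martingale contribute $o(t^{1-a})$. Also, $S=\int(Y\eta)^\top F\,\dd t+o(t^{1-a})$ by Lemma \ref{lem:mart}. Therefore
\begin{equation}
\lim_{t\to\infty}\frac{S(t)}{D(t)}=\frac{T_w-T}{4}\qquad\text{almost surely on }E. \label{eq:heat}
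\end{equation}
If $T_w\ne T$, the paths satisfying (\ref{eq:heat}) form a $\QQ$-null set. The union of these sets over the countably many pairs $(\kappa,\alpha^*)$ is $\QQ$-null and has $\PP$-probability one.
\end{IEEEproof}

\begin{rem}
The statistic $S$ plays the role of heat exchanged between the weights and the plant. By (\ref{eq:heat}), its normalized flux is proportional to the temperature difference. Steps 3 and 4 use only convergence to a regular fit, and the restarts serve to guarantee that convergence.
\end{rem}

\begin{rem}
The matched noise has a price in control effort. Applying the calculation of Step 4 to $\frac12\norm m^2$ gives $\int_0^t\norm F^2\dd s\sim\frac12(T+T_w)D(t)$, which is of order $t^{1-a}$. Taking $T_w=T$ in place of $T_w=0$ doubles the coefficient. The injected noise is needed for (b), but not for (a). No bound on the time of the last restart is claimed.
\end{rem}

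\subsection{Deterministic Controllers}

A \emph{deterministic causal controller} is any progressively measurable functional $u(t)=\mathcal U(t,x|_{[0,t]})$. It may have unlimited memory and computing power.

\begin{thm}\label{thm:det}
Fix a deterministic causal controller, a gain $k_e>0$, and a reference as in Assumption \ref{as:plant}. For all but countably many continuous drifts $f$, every global solution of (\ref{eq:plant}) with locally square-integrable input has a law singular with respect to $\QQ$.
\end{thm}
\begin{IEEEproof}
The drift of $r$ is $b^f\tq f(x)+g(x)u-\dot x_d+k_ee$, which is a causal functional of the path. Let $I^f(t)\tq\int_0^t\Vert b^f\Vert^2\dd s$. By the density formula for diffusion-type processes \cite[Ch.~7]{ls}, the law $\PP$ on $[0,t]$ is absolutely continuous with respect to $\QQ$, with density
\[
Z_t=\exp\Big(\frac1T\int_0^t(b^f)^\top\dd r-\frac{I^f(t)}{2T}\Big)
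\]
where $I^f(t)<\infty$, and zero elsewhere. The absolutely continuous part of $\PP$ on the infinite horizon has density $\lim_tZ_t$. By the strong law for continuous local martingales, this limit vanishes $\QQ$-almost surely where $I^f(\infty)=\infty$. So if $\PP$ is not singular, the event $E_f\tq\{I^f(\infty)<\infty\}$ has positive $\QQ$-probability.

If $f_1\neq f_2$, then $b^{f_1}-b^{f_2}=(f_1-f_2)(x)$, and $\norm{f_1-f_2}$ is bounded away from zero on some ball. By Lemma \ref{lem:occ} with $F=0$, this difference has infinite energy $\QQ$-almost surely. Hence $\QQ(E_{f_1}\cap E_{f_2})=0$. A probability space contains at most countably many essentially disjoint events of positive probability.
\end{IEEEproof}

If the network depends on its weights at all, analyticity implies that each drift is represented by a null set of weights. Every deterministic controller therefore fails the objective for almost every $\theta^*$. The controller of Theorem \ref{thm:main}, with $T_w=T$ and the atlas of Lemma \ref{lem:atlas}(b), meets it for every interior $\theta^*$.

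\section{Examples}

Two scalar plants, analyzed exactly, show the effect of the temperature at a constant gain $\gamma$. In both, $x_d=0$, $\hat\theta(0)\sim\mathcal N(\theta_0,\gamma T)$, and $m\tq\theta^*-\hat\theta$. The estimate follows (\ref{eq:law}) on $\RR$, without freezes or restarts.

First let $\Phi(x,\theta)=\theta$. In steady state, the filtered error $\dd r/\dd t$ has spectral density
\[
\frac{T\varpi^2+T_w\gamma^2}{\varpi^2+\gamma^2}
\]
at frequency $\varpi$. Adaptation removes the low frequencies of the process noise, and the Langevin noise replaces them. The spectrum is flat exactly when $T_w=T$.

Next let $\Phi(x,\theta)=\theta x$. For $T_w=T$, Theorem \ref{thm:linear} gives
\[
\E\,m(t)=(\theta^*-\theta_0)\,\E\exp\Big(-\gamma\int_0^tx^2\dd s\Big)\to0,
\]
so the learned model is asymptotically unbiased at every input. For $T_w=0$, in contrast,
\begin{equation}
\liminf_{t\to\infty}\frac1t\int_0^t\E\,m(s)\,\dd s>0. \label{eq:bias}
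\end{equation}

To prove (\ref{eq:bias}), put $\sigma\tq T/(2k_e)$ and $y\tq m+\gamma x^2/2$. The closed loop is
\[
\dd x=(m-k_e)x\,\dd t+\sqrt T\,\dd\omega,\qquad\dd m=-\gamma x\big(mx\,\dd t+\sqrt T\,\dd\omega\big),
\]
so $\dot y=\gamma k_e(\sigma-x^2)$. It follows that both $x(t)^2$ and $\int_0^tx^2\dd s$ are at most $C(t+|y(0)|+|m(t)|)$. It\^o's formula for $m^2$, with localization, then shows that the solution is global and that $\E\,m(t)^2$, $\E\int_0^tx^2\dd s$, and $\E\int_0^tm^2x^2\dd s$ are $O(t)$. The equation for $m$ now gives $\E\int_0^tmx^2\dd s=O(\sqrt t)$. Moreover,
\[
\frac{\dd}{\dd t}\,\frac{y^2-\gamma\sigma y}{2\gamma k_e}=\sigma m-mx^2-\frac\gamma2(x^2-\sigma)^2 ,
\]
and the differentiated quantity is bounded below. With $\mathcal I(t)\tq\E\int_0^t(x^2-\sigma)^2\dd s$, this yields
\[
\sigma\,\E\int_0^tm\,\dd s\ge\frac\gamma2\,\mathcal I(t)-O(\sqrt t).
\]
Finally, let $\chi'(x)=x(x^2-\sigma)/(1+x^4)$. Then $\chi$ grows logarithmically, $|\chi'|\le\min(C,|x^2-\sigma|)$, and $\chi''\ge c-C|x^2-\sigma|$. It\^o's formula for $\chi(x)$ and the Cauchy--Schwarz inequality give $ct\le o(t)+C\sqrt{t\,\mathcal I(t)}$. Thus $\liminf\mathcal I(t)/t>0$, which proves (\ref{eq:bias}). In this example, the matched noise removes a permanent bias in the learned model.

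\section{Conclusion}

For fully actuated noisy plants whose drift is represented exactly by an analytic DNN, the Langevin law studied here has a distinguished temperature, namely that of the plant. Under the assumptions of Theorem \ref{thm:main}, the controller learns the drift on and off the trajectory. At the matched temperature, its infinite-horizon path law is also absolutely continuous with respect to the known-model loop. Apart from countably many drifts, any other temperature gives a singular law, and so does any deterministic controller. The results use continuous observation, exact representability, and an unquantified number of restarts. Sampled measurements, reconstruction errors, and bounds on the search time remain to be studied.

\begin{thebibliography}{99}
\bibitem{lyla} S. Akbari, O. S. Patil, and W. E. Dixon, ``LyLA-Therm: Lyapunov-based Langevin adaptive thermodynamic neural network controller,'' arXiv:2508.14989, 2025.
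\bibitem{patil22} O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, ``Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 1855--1860, 2022.
\bibitem{akbari24} S. Akbari, C. F. Nino, O. S. Patil, and W. E. Dixon, ``Lyapunov-based deep neural networks for adaptive control of stochastic nonlinear systems,'' arXiv:2412.21095, 2024.
\bibitem{patil26} O. S. Patil, ``Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning,'' arXiv:2610.04822, 2026.
\bibitem{lai} T. L. Lai, ``Asymptotically efficient adaptive control in stochastic regression models,'' \emph{Adv. Appl. Math.}, vol. 7, pp. 23--45, 1986.
\bibitem{zhang} L. Zhang, B. Wahlberg, and S. Zhang, ``Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking,'' arXiv:2604.06980, 2026.
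\bibitem{li} H. Li, ``Adaptive control for general nonlinear stochastic systems,'' arXiv:2610.35182, 2026.
\bibitem{burgers} G. Burgers, P. J. van Leeuwen, and G. Evensen, ``Analysis scheme in the ensemble Kalman filter,'' \emph{Mon. Weather Rev.}, vol. 126, pp. 1719--1724, 1998.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, and P. Valiant, ``Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process,'' in \emph{Proc. Conf. Learn. Theory}, 2020.
\bibitem{ls} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer, 2001.
\bibitem{ljung} L. Ljung and S. Gunnarsson, ``Adaptation and tracking in system identification: A survey,'' \emph{Automatica}, vol. 26, pp. 7--21, 1990.
\bibitem{jarzynski} C. Jarzynski, ``Nonequilibrium equality for free energy differences,'' \emph{Phys. Rev. Lett.}, vol. 78, pp. 2690--2693, 1997.
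\bibitem{back} K. Back, ``Insider trading in continuous time,'' \emph{Rev. Financ. Stud.}, vol. 5, pp. 387--409, 1992.
\bibitem{bai} C.-Z. Bai, F. Pasqualetti, and V. Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol. 82, pp. 251--260, 2017.
\bibitem{ss} J. Sirignano and K. Spiliopoulos, ``Stochastic gradient descent in continuous time,'' \emph{SIAM J. Financial Math.}, vol. 8, pp. 933--961, 2017.
\bibitem{martensson} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, pp. 87--91, 1985.
\end{thebibliography}

\end{document}
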